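# A Fredholm-type existence theorem for semi-affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a square system of linear equations, uniqueness of solutions implies their existence. We prove the same principle for semi-affine variational inequalities with an arbitrary linear operator over a finite-dimensional closed convex set without asymptotes. This includes every set given by finitely many convex polynomial inequalities. It suffices that the diameters of the solution sets be bounded uniformly in the constant term. The result also holds in Hilbert spaces, for compact perturbations of coercive operators and finitely many convex quadratic constraints satisfying a closed range condition. For finite-dimensional strictly convex sets, the absence of asymptotes is necessary as well. Finally, for convex polynomial constraints in finite dimension, we show that strong regularity of all solutions for all constant terms implies unique solvability, without any uniform constant. When the active gradients are linearly independent, this gives a determinant criterion which extends the P-matrix theorem.

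**Keywords:** Semi-affine variational inequality, solution existence, Fredholm alternative, asymptote, convex polynomial, strong regularity

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $K\subset\mathcal H$ a nonempty closed convex set, $T$ a bounded linear operator on $\mathcal H$, and $c\in\mathcal H$. The *semi-affine variational inequality* of Tam [1] is the problem

$$\text{find } x\in K \text{ such that } \langle Tx+c,y-x\rangle\ge 0\quad\forall y\in K. \qquad (\mathrm{sAVI}(T,c,K))$$

We write $\mathrm{Sol}(T,c,K)$ for its solution set.

A solution exists if $K$ is compact or $T$ is coercive [2]. Beyond these cases, existence theorems usually prescribe the behavior of $T$ at infinity. Vu [3] assumes that $T$ is positive semidefinite plus on the recession cone $0^+K$, together with a growth condition and a strict feasibility condition. He also treats convex quadratic constraints when $T$ is self-adjoint and positive semidefinite. The degree-theoretic approach in [4] relies on the $R_0$ condition $\mathrm{Sol}(T,0,0^+K)=\{0\}$, or on another a priori bound.

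For linear equations the Fredholm alternative makes such assumptions unnecessary, since uniqueness alone gives existence. The same is true for linear complementarity problems [5], [6], and for polyhedral $K$, where Robinson [7] characterized unique solvability by the signs of certain determinants (see also [8], [9]). For a finite-dimensional cone it follows from homogeneity and invariance of domain. In all these cases uniqueness forces the $R_0$ condition. On a curved set, even the region above a parabola, it does not. For such sets there is a well-developed local theory [10]–[12], but we know of no general result which derives existence from uniqueness.

The aim of this paper is to prove such a result and to determine its limits.

* **Uniqueness implies existence** (Theorem 3.1, Corollary 3.1). Let $\mathcal H$ be finite-dimensional and let $K$ have no asymptotes. If the diameters of the sets $\mathrm{Sol}(T,c,K)$, $c\in\mathcal H$, have a common bound, then none of these sets is empty. In infinite dimensions the same holds when $T$ is coercive up to a compact term and $K$ is reducible in the sense of Definition 2.3.
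* **Asymptotes are the obstruction** (Theorem 3.2). On a finite-dimensional strictly convex set, uniqueness implies existence for all $T$ if and only if the set has no asymptotes.
* **Local regularity implies global solvability** (Theorem 3.3, Corollary 3.2). Let $K\subset\mathbb R^d$ be given by finitely many convex polynomial inequalities. If all solutions, for all $c$, are strongly regular, then there is exactly one solution for every $c$.

These statements may be compared with the theory of polynomial maps of $\mathbb R^d$. Injective polynomial maps are surjective [13], while polynomial local diffeomorphisms need not be injective [14]. For semi-affine problems with convex polynomial constraints, the analogues of both questions have positive answers. Semialgebraicity alone does not explain this, because Theorem 3.2 gives a counterexample on the convex region bounded by a branch of a hyperbola.

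Two ingredients of the proofs are classical. One is Borsuk's theorem on maps with small fibers [15]. The other is the elimination of recession directions used for Frank–Wolfe theorems [16], [17], where the role of asymptotes is also known [18]. The new step is to rescale the normal vectors along an unbounded sequence of solutions. This moves the failure of a priori bounds to a constant term for which the problem is already known to be solvable.

Section 2 collects definitions and auxiliary facts. The main results are proved in Section 3. Section 4 contains examples, and Section 5 closes the paper.

## 2. Notations and preliminary results

For $x\in K$, let $N_K(x)$ be the normal cone and $D_K(x)=\mathrm{cl}\,\mathbb R_+(K-x)$ the tangent cone. The metric projection onto $K$ is $\Pi_K$. Put

$$\Gamma(K)=\{(x,n)\mid x\in K,\ n\in N_K(x)\},\qquad F(x,n)=Tx+n.$$

Thus $x\in\mathrm{Sol}(T,c,K)$ if and only if $F(x,n)=-c$ for some $n\in N_K(x)$. The map $z\mapsto(\Pi_Kz,z-\Pi_Kz)$ is a bi-Lipschitz homeomorphism of $\mathcal H$ onto $\Gamma(K)$. We will often use that $v\in0^+K$ whenever $x_k\in K$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$. The empty set has diameter zero.

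**Definition 2.1.** We call $T$ a *Gårding operator* if $T=S+R$, where $R$ is a compact linear operator and $\langle Sx,x\rangle\ge\alpha\|x\|^2$ for some $\alpha>0$ and all $x$.

In finite dimension every linear operator is a Gårding operator. Such operators satisfy

$$v_k\rightharpoonup v,\quad\limsup_{k\to\infty}\langle Tv_k,v_k-v\rangle\le0\quad\Longrightarrow\quad v_k\to v,\tag{1}$$

because $\alpha\|v_k-v\|^2\le\langle Tv_k,v_k-v\rangle-\langle Rv_k+Sv,v_k-v\rangle$.

**Definition 2.2.** Let $M$ be a nonempty closed convex subset of a Euclidean space $E$.

(i) $M$ has *no asymptotes* if its image under every linear map is closed.

(ii) $M$ is a *polynomial set* if $M=\{x\in E\mid g_i(x)\le0,\ i\in I\}$ for finitely many convex polynomials $g_i$.

(iii) $M$ is *strictly convex* if it has nonempty interior and its boundary contains no segment.

Condition (i) means that every affine subspace at distance zero from $M$ meets $M$ (see [19]).

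**Definition 2.3.** Let $\mathcal K_{-1}=\varnothing$. For $r\ge0$, a nonempty closed convex set $K\subset\mathcal H$ belongs to $\mathcal K_r$ if $K=M+C$, where $M$ is closed and convex, $C$ is a closed convex cone, and the following holds: every sequence $y_k\in M$ with $\|y_k\|\to\infty$ has a subsequence along which $y_k/\|y_k\|$ converges in norm to a vector $v$ with $K+\mathbb Rv\in\mathcal K_{r-1}$. We call $K$ *reducible* if it belongs to some $\mathcal K_r$.

By induction, $\mathcal K_{r-1}\subset\mathcal K_r$.

**Lemma 2.1.** *For every convex polynomial $g$ on a Euclidean space $E$ there are a subspace $Z$ and a vector $b\in Z$ with the following properties.*

(i) *$g(x+z)=g(x)+\langle b,z\rangle$ for all $x\in E$ and $z\in Z$.*

(ii) *If $g$ is bounded above on a ray with direction $v$, then $v\in Z$ and $\langle b,v\rangle\le0$.*

(iii) *If $g(y_k)=0$, $\langle b,y_k\rangle\to-\infty$ and $\{z_k\}$ is bounded, then $\langle\nabla g(y_k),z_k-y_k\rangle<0$ for large $k$.*

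*Proof.* The recession function $g^\infty(v)=\lim_{t\to+\infty}(g(x+tv)-g(x))/t$ is sublinear and does not depend on $x$ [20, Theorem 8.5]. A convex polynomial of one variable is either affine or superlinear in both directions. Hence $g^\infty(v)$ is finite exactly when $g$ is affine on every line parallel to $v$. These vectors form a subspace $Z$, on which $g^\infty$ is a linear function $\langle b,\cdot\rangle$ with $b\in Z$. This proves (i) and (ii).

For (iii), let $p_k$ be the projection of $y_k$ onto $Z^\perp$, and put $a_k=\nabla g(y_k)=\nabla g(p_k)$. Since $g(p_k)=-\langle b,y_k\rangle\to\infty$, we have $\|p_k\|\to\infty$.

Suppose that $\|a_k\|\le\beta$ along a subsequence. Then $g(p_k)\le g(0)+\beta\|p_k\|$ there. By convexity, a cluster point $v$ of the corresponding vectors $p_k/\|p_k\|$ satisfies $g(tv)\le g(0)+\beta t$ for $t\ge0$. So $v$ is a unit vector in $Z\cap Z^\perp$, which is impossible. Therefore $\|a_k\|\to\infty$, and the gradient inequality gives

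$$\langle a_k,z_k-y_k\rangle\le g\big(z_k+a_k/\|a_k\|\big)-\|a_k\|\to-\infty.\qquad\square$$

**Lemma 2.2.** *Polynomial sets have no asymptotes. Moreover, the following sets are reducible:*

(i) *$M+C$, where $M$ is nonempty, bounded, closed and convex, and $C$ is a closed convex cone;*

(ii) *$M+C$, where $M$ is a set without asymptotes in a finite-dimensional subspace $E\subset\mathcal H$, and $C\subset E^\perp$ is a closed convex cone;*

(iii) *every nonempty set*

$$K=\{x\in\mathcal H\mid \tfrac12\langle T_ix,x\rangle+\langle c_i,x\rangle+\alpha_i\le0,\ i=1,\dots,m\},\tag{2}$$

*where the $T_i$ are bounded, self-adjoint and positive semidefinite, and $\sum_{i\in J}T_i$ has closed range for every $J\subset\{1,\dots,m\}$.*

*Proof.* The first assertion is known (cf. [17]), and we recall the argument. Let $M\subset E$ be a polynomial set and $A$ a linear map. If $0^+M\cap\ker A=\{0\}$, then $A(M)$ is closed [20, Theorem 9.1]. Otherwise take $v\ne0$ in this intersection. By Lemma 2.1, each $g_i$ has a constant nonpositive slope along $v$. Hence $M+\mathbb Rv$ is defined by the constraints with zero slope. The polynomial set $(M+\mathbb Rv)\cap v^\perp$ has the same image as $M$, and induction on $\dim E$ applies.

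The sets in (i) are closed by weak compactness of $M$, and they belong to $\mathcal K_0$.

The sets in (ii) belong to $\mathcal K_{\dim E}$ by induction on $\dim E$. Indeed, for a unit vector $v\in E$,

$$M+C+\mathbb Rv=\Pi_{v^\perp}(M)+(C+\mathbb Rv),$$

and $\Pi_{v^\perp}(M)$ is a closed set without asymptotes in $E\cap v^\perp$.

For (iii) we show by induction that $K\in\mathcal K_m$, the case $m=0$ being covered by (i). Put

$$Z=\ker\sum_{i=1}^m T_i=\bigcap_{i=1}^m\ker T_i,\qquad L=\{z\in Z\mid\langle c_i,z\rangle=0\ \forall i\}.$$

Then $K=(K\cap L^\perp)+L$. Let $y_k\in K\cap L^\perp$ with $\|y_k\|\to\infty$. Adding the constraints and using the closed range assumption, we get $\mathrm{dist}(y_k,Z)^2=O(\|y_k\|)$. The vectors $\Pi_Zy_k$ lie in $Z\cap L^\perp$, which has dimension at most $m$. So a subsequence of $y_k/\|y_k\|$ converges in norm to a unit vector $v\in Z\cap L^\perp\cap0^+K$. The $i$-th constraint has constant slope $\langle c_i,v\rangle\le0$ along $v$, and some slope is negative since $v\notin L$. Thus $K+\mathbb Rv$ is defined by a proper subfamily of the constraints and belongs to $\mathcal K_{m-1}$. □

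**Lemma 2.3** (cf. [15]). *Let $\Phi:\mathcal H\to\mathcal H$ be continuous, and let $\Phi-\mathrm{Id}$ map bounded sets to relatively compact sets. Suppose that $\Phi(z)=\Phi(z')$ implies $\|z-z'\|<\rho$. Then, for each $z_0$, every point sufficiently close to $\Phi(z_0)$ has a preimage, and all its preimages lie within distance $2\rho$ of $z_0$.*

*Proof.* The maps

$$h_\tau(u)=\Phi(z_0+(1-\tau)u)-\Phi(z_0-\tau u),\qquad0\le\tau\le\tfrac12,$$

form a compact homotopy of perturbations of the identity, with no zero on the sphere $\|u\|=\rho$. The map $h_{1/2}$ is odd, so its Leray–Schauder degree on the ball of radius $\rho$ is odd by Borsuk's antipodal theorem [21]. The same then holds for $h_0$. Hence every point near $\Phi(z_0)$ has a preimage within distance $\rho$ of $z_0$. Any other preimage is within distance $\rho$ of that one. □

**Definition 2.4.** Let $\dim\mathcal H<\infty$. A point $a\in\Gamma(K)$ is *strongly regular* if there are $\delta>0$ and an open neighborhood $U$ of $a$ in $\Gamma(K)$ such that

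$$\|F(a')-F(a'')\|\ge\delta\|a'-a''\|\qquad\forall a',a''\in U.\tag{3}$$

By invariance of domain, this is strong regularity in the sense of Robinson [10]. Both $\delta$ and $U$ may depend on $a$.

## 3. Main results

We begin with two ways of producing new solutions from old ones.

**Lemma 3.1.** (i) *Let $K=M+C$ with $C$ a convex cone, and let $(y+u,n)\in\Gamma(K)$ with $y\in M$, $u\in C$. Then $\langle n,u\rangle=0$ and $n\in N_K(y)$. For every $\theta\ge0$ we have $(y+\theta u,\theta n)\in\Gamma(K)$ and*

$$F(y+\theta u,\theta n)=(1-\theta)Ty+\theta F(y+u,n).\tag{4}$$

(ii) *Let $v\in0^+K$, let $K+\mathbb Rv$ be closed, and let $x\in\mathrm{Sol}(T,c,K+\mathbb Rv)$. Then $x+tv\in\mathrm{Sol}(T,c-tTv,K)$ for all large $t$.*

*Proof.* (i) The function $\langle n,\cdot\rangle$ attains its maximum over $K$ at $y+u$, and $y+\theta u\in K$ for all $\theta\ge0$. So $\langle n,u\rangle=0$, and the maximum is attained at every point $y+\theta u$. Formula (4) follows from linearity.

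(ii) For large $t$ we have $x+tv\in K$. If $y\in K$, then $y-tv\in K+\mathbb Rv$, so

$$\langle T(x+tv)+c-tTv,\;y-(x+tv)\rangle=\langle Tx+c,\;(y-tv)-x\rangle\ge0.\qquad\square$$

The next theorem is the principal result of the paper.

**Theorem 3.1.** *Let $T$ be a Gårding operator and let $K$ be reducible. Suppose that*

$$\sup_{c\in\mathcal H}\ \mathrm{diam}\,\mathrm{Sol}(T,c,K)<\infty.\tag{5}$$

*Then $\mathrm{Sol}(T,c,K)$ is nonempty and compact for every $c\in\mathcal H$, and it depends upper semicontinuously on $c$.*

*Proof.* We use induction on $r$. Let $K=M+C\in\mathcal K_r$ be as in Definition 2.3, and assume the theorem for all sets in $\mathcal K_{r-1}$. For $r=0$ this assumption is vacuous. Put $\Omega=F(\Gamma(K))$. We have to show in particular that $\Omega=\mathcal H$.

*Step 1. The set $\Omega$ is open. If $(x_k,n_k)\in\Gamma(K)$ and $F(x_k,n_k)$ converges to a point of $\Omega$, then $\{x_k\}$ is bounded.*

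Write $T=S+R$ as in Definition 2.1. By the Lions–Stampacchia theorem [2], for each $z\in\mathcal H$ there is a unique $X(z)\in K$ with $z-SX(z)\in N_K(X(z))$, and $X$ is Lipschitz. Thus $z=Sx+n$ parametrizes $\Gamma(K)$, and in this parameter $F$ becomes

$$\Phi(z)=z+RX(z).$$

If $\Phi(z)=\Phi(z')$, then $X(z)$ and $X(z')$ solve the same problem and $z-z'=R(X(z')-X(z))$. By (5), the fibers of $\Phi$ have uniformly bounded diameters. Lemma 2.3 now gives both claims.

*Step 2. If $(x_k,n_k)\in\Gamma(K)$ and $w_k=F(x_k,n_k)$ converges to any $w\in\mathcal H$, then $\{x_k\}$ is bounded.*

Otherwise we may assume that $\|x_k\|\to\infty$. Write $x_k=y_k+u_k$ with $y_k\in M$ and $u_k\in C$. After passing to a subsequence, one of two cases occurs.

*Case 1: $\{y_k\}$ is bounded.* Then $s_k=\|u_k\|\to\infty$. We may assume that $y_k\rightharpoonup y\in M$ and $v_k=u_k/s_k\rightharpoonup v\in C$. We have

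$$Tv_k+n_k/s_k=(w_k-Ty_k)/s_k\to0.$$

Also $\langle n_k,v_k\rangle=0$ by Lemma 3.1(i), and $\langle n_k,v\rangle\le0$ because $v\in0^+K$. Hence $\limsup\langle Tv_k,v_k-v\rangle\le0$. By (1), $v_k\to v$, so $\|v\|=1$ and $n_k/s_k\to-Tv$ in norm. Passing to the limit in $\langle n_k/s_k,v_k\rangle=0$ and in $n_k/s_k\in N_K(y_k)$, we obtain

$$\langle Tv,v\rangle=0,\qquad\langle Tv,x-y\rangle\ge0\quad\forall x\in K.$$

It follows that $y+tv\in\mathrm{Sol}(T,-Ty,K)$ for all $t\ge0$, contrary to (5).

*Case 2: $d_k=\|y_k\|\to\infty$.* We may assume that $y_k/d_k\to v$ and $K'=K+\mathbb Rv\in\mathcal K_{r-1}$. Note that $v\in0^+K$. By Lemma 3.1(ii), any two solutions of a problem on $K'$ have a common translate consisting of two solutions of a problem on $K$. So (5) holds for $K'$.

By the induction hypothesis, $\mathrm{Sol}(T,-w,K')\ne\varnothing$. Using Lemma 3.1(ii) again, we can fix $t>0$ such that

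$$w+tTv\in\Omega.\tag{6}$$

Put $\theta_k=1-t/d_k$, which is positive for large $k$. By Lemma 3.1(i), $(y_k+\theta_ku_k,\theta_kn_k)\in\Gamma(K)$ and

$$F(y_k+\theta_ku_k,\theta_kn_k)=t\,T(y_k/d_k)+\theta_kw_k\to w+tTv.$$

By (6) and Step 1, the sequence $y_k+\theta_ku_k$ is bounded. In particular $\|u_k\|=O(d_k)$. Therefore

$$x_k=(y_k+\theta_ku_k)+t\,u_k/d_k$$

is bounded, a contradiction.

*Step 3.* Let $(x_k,n_k)$ and $w_k\to w$ be as in Step 2. Since $\{x_k\}$ is bounded and $R$ is compact, a subsequence of $z_k=Sx_k+n_k=w_k-Rx_k$ converges to some $z$. Then $\Phi(z)=w$, and along this subsequence

$$x_k=X(z_k)\to X(z)\in\mathrm{Sol}(T,-w,K).$$

This proves compactness of the solution sets, upper semicontinuity, and closedness of $\Omega$. As $\Omega$ is also open and nonempty, $\Omega=\mathcal H$. □

Lemma 2.2 gives the following consequence.

**Corollary 3.1.** *Assume one of the following:*

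(i) *$\dim\mathcal H<\infty$, $T$ is arbitrary, and $K$ has no asymptotes (for instance, $K$ is a polynomial set);*

(ii) *$T$ is a Gårding operator and $K$ is as in Lemma 2.2(iii).*

*If $\mathrm{sAVI}(T,c,K)$ has at most one solution for every $c$, then it has exactly one solution for every $c$, and this solution is continuous in $c$.*

Let us say that a finite-dimensional set $K$ has the *Fredholm property* if, for every linear $T$, having at most one solution for every $c$ implies having a solution for every $c$. The next theorem shows that asymptotes cannot be admitted in Corollary 3.1(i).

**Theorem 3.2.** (i) *A strictly convex set in a Euclidean space has the Fredholm property if and only if it has no asymptotes.*

(ii) *Let $\mathcal F$ be a family of nonempty closed convex subsets of Euclidean spaces which contains all finite-dimensional sets of the form (2). Suppose that $\mathcal F$ is stable under finite intersections, affine preimages and linear images, whenever the result is nonempty and closed. Then all members of $\mathcal F$ have the Fredholm property if and only if no member has an asymptote.*

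*Proof.* In both parts, sufficiency follows from Corollary 3.1. For necessity, let $K$ be a set with an asymptote. Choose a surjective linear map $A$ and a point $y^*\in\mathrm{cl}\,A(K)\setminus A(K)$.

(i) Let $q\ne0$ be an outer normal to $\mathrm{cl}\,A(K)$ at the boundary point $y^*$, and put $p=A^*q\ne0$. Then $\sigma=\sup_{x\in K}\langle p,x\rangle$ is finite. Since $A(K)$ is not closed, there is a unit vector $v\in0^+K\cap\ker A$, and $\langle p,v\rangle=0$. Define

$$Tx=x-\langle x,v\rangle(v+p)+\langle x,p\rangle v.$$

Then $\langle Tx,x\rangle=\|x\|^2-\langle x,v\rangle^2$ and $Tv=-p$. So $T$ is monotone and injective.

Suppose that $(x,n),(x',n')\in\Gamma(K)$ have the same image and $x\ne x'$. Then

$$0\le\langle T(x-x'),x-x'\rangle=\langle n',x-x'\rangle+\langle n,x'-x\rangle.$$

Both terms on the right are nonpositive, so both vanish. Strict convexity forces $n=n'=0$. Hence $Tx=Tx'$, a contradiction. Thus every problem has at most one solution.

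On the other hand, testing a solution $x$ with $y=x+v$ gives $\langle p,x\rangle+\langle c,v\rangle\ge0$. This is impossible for $c=-(\sigma+1)v$.

(ii) Let $K\in\mathcal F$. Choose an affine map $y(\cdot)$ on $\mathbb R$ with $y(-1)\in\mathrm{ri}\,A(K)$ and $y(1)=y^*$. Then $y(t)\in A(K)$ for $-1\le t<1$, and $y(t)\notin A(K)$ for $t\ge1$. The set

$$\{(t,s,x,x')\mid x,x'\in K,\ Ax=y(t),\ Ax'=y(-t),\ t^2+\|x\|^2+\|x'\|^2\le s\}$$

belongs to $\mathcal F$. Its projection $\widehat K$ onto the $(t,s)$-plane is closed, because $s$ bounds the other variables. So $\widehat K\in\mathcal F$. This set is the closed epigraph of a strictly convex function with domain $(-1,1)$. It is therefore strictly convex and has an asymptote. By (i), it fails the Fredholm property. □

In the rest of this section we replace the global hypothesis (5) by local ones.

**Lemma 3.2.** *Let $\dim\mathcal H<\infty$, and let (3) hold on an open subset $U$ of $\Gamma(K)$ containing $(x,0)$. Then $F$ maps $\Gamma(D_K(x))$ bijectively onto $\mathcal H$ and satisfies (3) on all of $\Gamma(D_K(x))$, with the same $\delta$.*

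*Proof.* As $\tau\downarrow0$, the sets $K_\tau=(K-x)/\tau$ increase, and their union is dense in $D=D_K(x)$. So $\Pi_{K_\tau}\to\Pi_D$ pointwise. Hence each $a\in\Gamma(D)$ is a limit of points $a_\tau\in\Gamma(K_\tau)$. For small $\tau$ we have $(x,0)+\tau a_\tau\in U$. Since $F$ is linear, (3) passes to $\Gamma(D)$. The image $F(\Gamma(D))$ is then closed, and it is open by invariance of domain. □

**Theorem 3.3.** *Let $\dim\mathcal H<\infty$ and $K=M+C$, where $M$ is a polynomial set in a subspace $E$ and $C\subset E^\perp$ is a closed convex cone. Let $T$ be any linear operator.*

(i) *If $(x,0)$ is strongly regular for every $x\in K$, then $\mathrm{Sol}(T,c,K)\ne\varnothing$ for every $c$. Moreover, the solutions stay bounded when $c$ ranges over a bounded set.*

(ii) *If, in addition, $F$ is locally injective on $\Gamma(K)$, then the solution is unique for every $c$.*

(iii) *There is a unique solution for every $c$, locally Lipschitz in $c$, if and only if every point of $\Gamma(K)$ is strongly regular.*

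*Proof.* Assume the hypothesis of (i). We first prove boundedness. Suppose that $(x_k,n_k)\in\Gamma(K)$, that $w_k=F(x_k,n_k)$ is bounded, and that $\|x_k\|\to\infty$. Write $x_k=y_k+u_k$ with $y_k\in M$ and $u_k\in C$.

Let $M=\{y\in E\mid g_i(y)\le0,\ i\in I\}$, and let $Z_i,b_i$ be given by Lemma 2.1. For $J\subset I$ put

$$M_J=\{y\in E\mid g_i(y)\le0,\ i\in J\},\qquad L_J=E\cap\bigcap_{i\in J}(Z_i\cap b_i^\perp).$$

The functions $g_i$, $i\in J$, are invariant under translations by $L_J$.

*Step 1. After passing to a subsequence, there is $J\subset I$ such that*

(a) *$\langle b_i,y_k\rangle\to-\infty$ for all $i\notin J$;*

(b) *for every bounded $Q\subset E$ there is $\ell\in L_J$ with $g_i<0$ on $Q+\ell$ for all $i\notin J$;*

(c) *the projections $p_k$ of $y_k$ onto $L_J^\perp$ are bounded.*

The set $J=I$ satisfies (a) and (b). Suppose that some $J$ satisfies (a) and (b) but not (c). Since $p_k\in M_J$, we may assume that $\|p_k\|\to\infty$ and $p_k/\|p_k\|\to v\in0^+M_J$. By Lemma 2.1(ii), $v\in Z_i$ and $\langle b_i,v\rangle\le0$ for $i\in J$. As $v\notin L_J$, the set

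$$J'=\{i\in J\mid\langle b_i,v\rangle=0\}$$

is a proper subset of $J$.

For $i\in J\setminus J'$ we have $\langle b_i,y_k\rangle=\langle b_i,p_k\rangle\to-\infty$, so $J'$ satisfies (a). Given a bounded set $Q$, choose $t$ so that $g_i<0$ on $Q+tv$ for all $i\in J\setminus J'$. Apply (b) for $J$ to $Q+tv$ to obtain $\ell\in L_J$. The vector $tv+\ell\in L_{J'}$ shows that $J'$ satisfies (b). After finitely many such replacements, (c) holds too.

*Step 2. We construct a bounded solution of a linearized problem.* We may assume that $p_k\to p$. Take $\ell$ from (b) for the set consisting of $p$ and all the $p_k$. Then $p+\ell$ and $p_k+\ell$ belong to $M$, and near each of these points $M$ coincides with $M_J$. Since $y_k-(p_k+\ell)\in L_J$,

$$D_k:=D_K(p_k+\ell)=D_{M_J}(y_k)+C.$$

In particular, $D_k+L_J=D_k$ and $D_k\supset D_M(y_k)+C=D_K(y_k)$.

The point $(p+\ell,0)$ is strongly regular, so Lemma 3.2 applies to $D_k$ for all large $k$ with a single constant $\delta$. Hence there is a bounded sequence $(e_k,m_k)\in\Gamma(D_k)$ with $F(e_k,m_k)=w_k-Tp_k$. Put $f_k=p_k+e_k-y_k$. Since $p_k-y_k\in L_J$,

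$$(f_k,m_k)\in\Gamma(D_k),\qquad F(f_k,m_k)=w_k-Ty_k.\tag{7}$$

*Step 3. We show that $f_k\in D_K(y_k)$ for large $k$.* It suffices to prove that

$$f'_k:=\Pi_Ef_k=(p_k+\Pi_Ee_k)-y_k$$

lies in $D_M(y_k)$. We know that $f_k'\in D_{M_J}(y_k)$. By (a) and Lemma 2.1(iii), for large $k$,

$$\langle\nabla g_i(y_k),f'_k\rangle<0\quad\text{whenever } i\notin J \text{ and } g_i(y_k)=0.$$

Fix such a $k$. The vector $f'_k$ is a limit of vectors $h\in\mathbb R_+(M_J-y_k)$ which satisfy the same strict inequalities. For each of them, $y_k+\tau h\in M$ when $\tau>0$ is small. So $f'_k\in D_M(y_k)$.

*Step 4.* Since $f_k\in D_K(y_k)\subset D_k$, it follows from (7) that $(f_k,m_k)\in\Gamma(D_K(y_k))$. By Lemma 3.1(i), we also have $(u_k,n_k)\in\Gamma(D_K(y_k))$, and $F(u_k,n_k)=w_k-Ty_k$.

The point $(y_k,0)$ is strongly regular, so $F$ is injective on $\Gamma(D_K(y_k))$ by Lemma 3.2. No uniformity in $k$ is needed here. We conclude that $u_k=f_k$, that is, $x_k=p_k+e_k$. Thus $\{x_k\}$ is bounded, a contradiction.

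*Step 5.* We have shown that the map $\Phi(z)=T\Pi_Kz+z-\Pi_Kz$ is proper. Fix $x_0\in K$, and suppose that $(x,n)\in\Gamma(K)$ satisfies $F(x,n)=Tx_0$. For $0<\tau\le1$, the points

$$(x,\tau n)\quad\text{and}\quad(x+\tau(x_0-x),0)$$

of $\Gamma(K)$ have the same image. Since $F$ is injective near $(x,0)$, we get $n=0$ and $x=x_0$. So $x_0$ is the only preimage of $Tx_0$ under $\Phi$, and $\Phi$ is injective near $x_0$. The proper map $\Phi$ therefore has degree $\pm1$ and is surjective. This proves (i).

Under the hypothesis of (ii), $\Phi$ is a proper local homeomorphism of $\mathcal H$. It is thus a covering map, and hence a homeomorphism.

If every point of $\Gamma(K)$ is strongly regular, then (ii) applies and (3) makes the inverse locally Lipschitz. Conversely, if the solution $x(c)$ is unique and locally Lipschitz, then $c\mapsto(x(c),-c-Tx(c))$ is locally Lipschitz, which gives (3). This proves (iii). □

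Now let $K=\{x\in\mathbb R^d\mid g_i(x)\le0,\ i\in I\}$ be a polynomial set, and let $I(x)$ be the set of active indices at $x$. For $x\in K$, $J\subset I(x)$ and $\lambda\in\mathbb R_+^J$, define

$$\Delta_J(x,\lambda)=\det\begin{pmatrix}T+\sum_{i\in J}\lambda_i\nabla^2g_i(x)&G_J(x)^{\top}\\-G_J(x)&0\end{pmatrix},$$

where $G_J(x)$ has the rows $\nabla g_i(x)^\top$, $i\in J$. In particular, $\Delta_\varnothing=\det T$.

**Corollary 3.2.** *Let $K\subset\mathbb R^d$ be a polynomial set whose active gradients are linearly independent at every point.*

(i) *If all the numbers $\Delta_J(x,0)$ are nonzero and have the same sign, then $\mathrm{sAVI}(T,c,K)$ has a solution for every $c$.*

(ii) *There is a unique solution for every $c$, locally Lipschitz in $c$, if and only if all the numbers $\Delta_J(x,\lambda)$ are nonzero and have the same sign.*

*Proof.* Let $\bar x\in K$, $A=I(\bar x)$ and $\bar n=\sum_{i\in A}\bar\lambda_i\nabla g_i(\bar x)$ with $\bar\lambda\ge0$. We use the following local criterion, which goes back to [10], [11]: *the point $(\bar x,\bar n)$ is strongly regular if and only if the numbers $\Delta_J(\bar x,\bar\lambda_J)$ with $\mathrm{supp}\,\bar\lambda\subset J\subset A$ are nonzero and have the same sign.*

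For completeness we verify it. Complete $(g_i)_{i\in A}$ to smooth local coordinates $\psi=(\xi,g_A)$, and put $G=\psi'(\bar x)$. The formulas

$$x=\psi^{-1}(\xi,\min(\zeta,0)),\qquad n=\sum_{i\in A}\max(\zeta_i,0)\nabla g_i(x)$$

give a bi-Lipschitz chart of $\Gamma(K)$ near $(\bar x,\bar n)$. In this chart $F$ is smooth on each piece $\{\zeta_J\ge0,\ \zeta_{A\setminus J}\le0\}$. Its derivative on that piece at the base point is

$$B_J=WG^{-1}P_J+G^\top(\mathrm{Id}-P_J),\qquad W=T+\sum_{i\in A}\bar\lambda_i\nabla^2g_i(\bar x),$$

where $P_J$ sets the coordinates in $J$ to zero. Let $\mu_J$ be the principal minor of $G^{-\top}WG^{-1}$ complementary to $J$. Then $\det B_J=\mu_J\det G$ and $\Delta_J=\mu_J(\det G)^2$.

If the $\Delta_J$ have one strict sign, then every convex combination of the $B_J$ is nonsingular, because the determinant is affine in each diagonal entry of $P_J$. Clarke's inverse function theorem [22] then gives (3). Conversely, (3) makes each $B_J$ nonsingular, and the signs agree because a continuous injection of a ball has constant local degree. This proves the criterion.

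Part (i) and the sufficiency in (ii) now follow from Theorem 3.3. For necessity, every point is strongly regular by Theorem 3.3(iii). So $\Delta_J(x,\theta\lambda)\ne0$ for $0\le\theta\le1$, and $\Delta_J(x,\lambda)$ has the sign of $\Delta_J(x,0)$. By the criterion at $(x,0)$, this is the sign of $\det T$. □

For $K=\mathbb R^d_+$, the numbers $\Delta_J$ are the principal minors of $T$ together with $\Delta_I=1$. Corollary 3.2(ii) is then the P-matrix criterion of [5]. For linear constraints with independent active gradients, it is the coherent orientation criterion of [7].

## 4. Examples

In the first example our results apply although $T$ is not positive semidefinite on the recession cone and the $R_0$ condition fails.

**Example 4.1.** Let $K\subset\mathbb R^4$ be defined by $g_1=x_1^2-x_2$, $g_2=-x_3$ and $g_3=-x_4$. For $\varepsilon\in\{0,1\}$, let

$$Tx=(\varepsilon x_1-x_2,\ x_1-x_4,\ x_2+x_3,\ x_4-x_3).$$

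Here $0^+K=\{0\}\times\mathbb R^3_+$. For $v=(0,2,0,1)$ we have $\langle Tv,v\rangle=-1$, so Theorems 3.2 and 3.3 of [3] do not apply. Also $(0,1,0,0)\in\mathrm{Sol}(T,0,0^+K)$.

Let $\varepsilon=0$, and let $h$ be the difference of two solutions of the same problem. Since $K$ is the product of a parabolic region and two half-lines,

$$-h_2h_4\le0,\qquad h_3(h_2+h_3)\le0,\qquad h_4(h_4-h_3)\le0.$$

The last two inequalities give $h_3=-\alpha h_2$ and $h_4=\beta h_3$ with $\alpha,\beta\in[0,1]$. So the first inequality is an equality.

If $(h_1,h_2)\ne0$, then both normals to the parabolic region vanish by strict convexity. This gives $h_2=0$ and $h_1=h_4=0$, a contradiction. Thus $(h_1,h_2)=0$, and so $h=0$. By Corollary 3.1, every $c$ has a solution.

Let $\varepsilon=1$. Put $\sigma=1$ if $J\subset\{1\}$ and $\sigma=0$ otherwise. Eliminating $x_3$ and $x_4$ gives

$$\Delta_J=1+\sigma\quad(1\notin J),\qquad\Delta_J=1+2\lambda_1+4\sigma x_1^2\quad(1\in J).$$

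By Corollary 3.2, the solution exists, is unique, and is locally Lipschitz in $c$. For $t\ge1$ and $c=(0,-(t+1)/2,0,0)$, it equals $(t,t^2,0,0)$. So the solution map is not globally Lipschitz, and no single constant $\delta$ works in (3) at all points.

The next example shows that the polynomials in Corollary 3.2 cannot be replaced by convex analytic functions.

**Example 4.2.** Let $K=\{x\in\mathbb R^2\mid e^{x_1}-x_2\le0\}$ and $Tx=(x_2,\ x_2-x_1)$. Then

$$\Delta_\varnothing=1,\qquad\Delta_{\{1\}}(x,\lambda)=e^{2x_1}+\lambda e^{x_1}>0.$$

However, the first coordinate of $F(x,n)$ is $x_2+\lambda e^{x_1}$ with $\lambda\ge0$, and this is positive on $\Gamma(K)$. So there is no solution when $c_1\ge0$.

The last example shows that the closed range condition cannot be omitted from Corollary 3.1(ii), even for one constraint.

**Example 4.3.** Let $\mathcal H=\ell^2\times\mathbb R$. Put $Ax=(x_j/j)_{j\ge1}$, $q=(1/j)_{j\ge1}$ and $p=Aq$, and define

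$$K=\{(x,s)\mid\|Ax\|^2\le1\},\qquad T(x,s)=(x-sp,\ \langle p,x\rangle).$$

The operator $T$ differs from the identity by an operator of finite rank, and $\langle T(x,s),(x,s)\rangle=\|x\|^2$. Hence two solutions $(x,s)$ and $(x',s')$ of the same problem satisfy $x=x'$. Then $(s-s')p$ is a multiple of $A^2x$. Since $p$ is not in the range of $A^2$, we get $s=s'$. So every problem has at most one solution.

For $c=(0,\gamma)$, a solution must satisfy $\langle p,x\rangle=-\gamma$. But $|\langle p,x\rangle|=|\langle q,Ax\rangle|\le\|q\|$ on $K$. Thus there is no solution when $|\gamma|>\|q\|$.

## 5. Conclusions

For a Gårding operator on a reducible convex set, a uniform bound on the diameters of the solution sets forces solvability for every constant term. In finite dimension this covers all linear operators and all closed convex sets without asymptotes, and the restriction on the set is sharp in the sense of Theorem 3.2. For finite-dimensional polynomial sets, pointwise strong regularity already gives unique solvability.

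Two questions remain open. We have not characterized the individual sets with the Fredholm property beyond the strictly convex case; for instance, every closed convex cone has the property, even if it has asymptotes. We also do not know whether local injectivity alone suffices in Theorem 3.3(ii).

## References

[1] N. N. Tam, "Some stability results for the semi-affine variational inequality problem," *Acta Math. Vietnam.*, vol. 29, no. 3, pp. 271–280, 2004.

[2] D. Kinderlehrer and G. Stampacchia, *An introduction to variational inequalities and their applications*. SIAM, 2000.

[3] V.-D. Vu, "A note on the existence of solutions to the semi-affine variational inequalities problems," *HPU2. N. Sci. Tech.*, vol. 3, no. 2, pp. 35–45, 2024.

[4] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems*. Springer, 2003.

[5] H. Samelson, R. M. Thrall, and O. Wesler, "A partition theorem for Euclidean n-space," *Proc. Amer. Math. Soc.*, vol. 9, pp. 805–807, 1958.

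[6] K. G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones," *Linear Algebra Appl.*, vol. 5, pp. 65–108, 1972.

[7] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, pp. 691–714, 1992.

[8] S. Scholtes, *Introduction to piecewise differentiable equations*. Springer, 2012.

[9] A. D. Ioffe, "Polyhedrality, complementarity and regularity with applications to variational inequalities over polyhedral sets," arXiv:1508.06607, 2015.

[10] S. M. Robinson, "Strongly regular generalized equations," *Math. Oper. Res.*, vol. 5, pp. 43–62, 1980.

[11] M. Kojima, "Strongly stable stationary solutions in nonlinear programs," in *Analysis and computation of fixed points*. Academic Press, 1980, pp. 93–138.

[12] J.-S. Pang and D. Ralph, "Piecewise smoothness, local invertibility, and parametric analysis of normal maps," *Math. Oper. Res.*, vol. 21, pp. 401–426, 1996.

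[13] A. Białynicki-Birula and M. Rosenlicht, "Injective morphisms of real algebraic varieties," *Proc. Amer. Math. Soc.*, vol. 13, pp. 200–203, 1962.

[14] S. Pinchuk, "A counterexample to the strong real Jacobian conjecture," *Math. Z.*, vol. 217, pp. 1–4, 1994.

[15] K. Borsuk, "Über stetige Abbildungen der euklidischen Räume," *Fund. Math.*, vol. 21, pp. 236–243, 1933.

[16] Z.-Q. Luo and S. Zhang, "On extensions of the Frank–Wolfe theorems," *Comput. Optim. Appl.*, vol. 13, pp. 87–110, 1999.

[17] E. G. Belousov and D. Klatte, "A Frank–Wolfe type theorem for convex polynomial programs," *Comput. Optim. Appl.*, vol. 22, pp. 37–48, 2002.

[18] J. E. Martínez-Legaz, D. Noll, and W. Sosa, "Minimization of quadratic functions on convex sets without asymptotes," *J. Convex Anal.*, vol. 25, pp. 623–641, 2018.

[19] V. Klee, "Asymptotes and projections of convex sets," *Math. Scand.*, vol. 8, pp. 356–362, 1960.

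[20] R. T. Rockafellar, *Convex analysis*. Princeton University Press, 1970.

[21] K. Deimling, *Nonlinear functional analysis*. Springer, 1985.

[22] F. H. Clarke, "On the inverse function theorem," *Pacific J. Math.*, vol. 64, pp. 97–102, 1976.
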